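# How Correct Monitors for Hidden Markov Models Grow with the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correct monitor for a hidden Markov model (HMM) is a finite automaton that, up to a horizon $h$, accepts all traces with risk above $\lambda_u$ and none with risk below $\lambda_s$. We ask how the smallest such automaton grows with $h$ for a fixed HMM and fixed thresholds $0<\lambda_s<\lambda_u$. First, if at most $d$ states share an observation, then $O(h^{2(d-1)})$ states suffice, and no smaller exponent holds for all such HMMs. Second, we consider HMMs that select one of $m+1$ dice with $k$ faces and roll it forever, under a balance condition that always holds for two distinct dice. For these we determine the minimal size, up to constant factors in the size and the horizon, in terms of lattices that approximate the log-likelihood ratios. Third, for almost all balanced dice the size is $h^{2m-m^2/k+o(1)}$, compared with $h^{k+o(1)}$ when $\lambda_s=\lambda_u$. Fourth, for two distinct coins the size is either linear, or its exponent has lower limit $1+1/\mu$ and upper limit $2-1/\mu$, where $\mu$ is an irrationality exponent determined by the coins.

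## 1 Introduction

A runtime monitor has to fit on the system that it observes. Van der Maas and Junges [15] therefore represent monitors for HMMs as deterministic finite automata (DFAs), which they verify and learn. Their monitors must be right on all traces up to a horizon, except for an *inconclusive area* of traces whose risk lies between two thresholds. In their experiments, this area shrinks the learned automata by a factor between two and five. This raises a question that does not depend on the learner: *How many states does a correct monitor need as the horizon grows, and how many does the inconclusive area save?*

*What must a monitor remember?* The risk of a trace is determined by the belief, i.e., the conditional distribution over hidden states. With an inconclusive area, an approximate belief suffices. However, a very unlikely state may become likely again, so the approximation must be accurate on a logarithmic scale. Furthermore, an automaton rounds after every observation, and these errors can add up.

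*Illustrative example.* A device is permanently healthy or permanently faulty, with equal probability. In each step, a healthy device beeps with probability $1/2$ and a faulty one with probability $3/4$. The risk is the conditional probability of being faulty. Silence raises the log-odds of being healthy by $\ln 2$. A beep lowers them by $\theta\ln 2$, where $\theta=\log_2 3-1$.

Since $\theta\approx 7/12$, a monitor can keep a counter that adds $12$ for silence and subtracts $7$ for a beep. It has about $19h$ states, and for thresholds $0.1$ and $0.35$ it is correct for $h\le 500$. The better fraction $31/53$ needs about $84h$ states and is correct for $h\le 15000$. Could an automaton that rounds adaptively do much better? We show that it cannot. In particular, the smallest monitors have $h^{3/2+o(1)}$ states if and only if $\log_2 3$ has irrationality exponent $2$.

*Why do the usual lower bounds fail?* The standard argument exhibits many traces that are pairwise separated by suffixes. In the example, no suffix separates two traces with nearly equal log-odds, so this argument never gives more than $O(h)$ states. The additional states are needed only to keep rounding errors from accumulating.

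*Our lower-bound approach.* We turn an arbitrary correct monitor into a real function on the space of log-odds, defined as a minimum of cones with one cone per state. Determinism makes this function almost invariant under the shifts caused by observations. It is then also almost invariant under the tiny shifts that arise when several observations nearly cancel. A minimum of few cones cannot have this property. Lattice reduction shows that the resulting bound matches the best counter construction.

*Contributions.* Fix thresholds $0<\lambda_s<\lambda_u$.
**(1)** We construct monitors with $O(h^{2(d-1)})$ states for every HMM with at most $d$ states per observation (Sec. 3). This step uses standard rounding.
**(2)** Our main result is that for every balanced dice model, integer counters are optimal among all DFAs, up to constant factors in size and horizon (Sec. 4).
**(3)** We derive the growth exponents for almost all balanced dice, with and without an inconclusive area, and for all pairs of distinct coins. We also show that the exponent in (1) is optimal (Sec. 5).

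Apps. A to C contain the full proofs.

## 2 Formal Problem Statement

We write $|y|$ for the Euclidean norm, $|x|_1$ for the $\ell_1$-norm, and $|w|$ for the length of a word. Lattices have full rank, and $\det\Lambda$ is the volume of a fundamental domain of $\Lambda$. Positive constants $c,C$ may change between occurrences. They may depend on the model and the thresholds, but never on the horizon. DFAs are complete; allowing partial DFAs saves at most one state.

### 2.1 Models

An *HMM* is a tuple $(S,\iota,P,Z,\mathrm{obs},r)$. It consists of a finite Markov chain $(S,\iota,P)$, an observation function $\mathrm{obs}\colon S\to Z$, and a risk function $r\colon S\to\mathbb R_{\ge0}$. A *trace* $\tau$ is the observation sequence of a finite path from $\iota$ with positive probability. Its *risk* $R(\tau)$ is the expected value of $r$ in the last state, conditioned on $\tau$. The *width* of the HMM is $d=\max_z|\mathrm{obs}^{-1}(z)|$.

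The following HMMs describe a system with a fixed hidden mode and noisy readings.

**Definition 1 (Dice model).** Let $m\ge1$ and $d=m+1$. Let $p_0,\dots,p_m$ be strictly positive distributions on a set $\Sigma$ of $k$ *faces*. The *dice model* has an initial state $\iota$ with observation $\#$, and states $(i,a)$ with observation $a$ for $0\le i\le m$ and $a\in\Sigma$. Its transitions are
$$P(\iota,(i,a))=p_i(a)/d,\qquad P((i,a),(i,b))=p_i(b).$$
The risk is $1$ in the states $(0,a)$, it is $1/d$ in $\iota$, and it is $0$ elsewhere.

This HMM has width $d$. Let $V\in\mathbb R^{m\times k}$ have the columns
$$v_a=\Big(\ln\frac{p_i(a)}{p_0(a)}\Big)_{i=1}^m .$$
The *score* of $w=a_1\cdots a_n$ is $\mathrm{sc}(w)=v_{a_1}+\dots+v_{a_n}$. By Bayes' rule,
$$R(\#w)=\psi(\mathrm{sc}(w)),\qquad\text{where }\ \psi(y)=\frac1{1+\sum_{i=1}^m e^{y_i}}.\tag{1}$$

**Definition 2 (Balanced).** A dice model is *balanced* if every vector in $\mathbb R^m$ is a nonnegative linear combination of the $v_a$.

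Balance says that any evidence can later be outweighed. It implies $\operatorname{rank}V=m<k$. Two distinct dice are always balanced. For all $k>m$, the balanced models form a nonempty open set. For instance, start from identical uniform dice and load each one equally towards a different face.

### 2.2 Smallest Correct Monitors

**Definition 3 (Correct monitor [15]).** Fix thresholds $\lambda_s\le\lambda_u$. A trace $\tau$ is *safe* if $R(\tau)<\lambda_s$ and *unsafe* if $R(\tau)>\lambda_u$. A DFA over $Z$ is *correct* for horizon $h$ if, among the traces of length at most $h$, it accepts every unsafe trace and no safe trace.

We write $\mathrm{size}(h)$ for the least number of states of a correct monitor. In dice models, risks lie in $(0,1)$, so there we always take both thresholds in $(0,1)$.

> **Problem statements.** Fix an HMM and thresholds.
> 1. If $0<\lambda_s<\lambda_u$, how fast can $\mathrm{size}(h)$ grow, given the width?
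> 2. Which property of the probabilities determines this growth?
> 3. How does it compare with the growth for $\lambda_s=\lambda_u$?

We determine the optimal exponent in Problem 1. We solve Problem 2 for all balanced dice models and Problem 3 for almost all of them.

## 3 Monitors for Arbitrary HMMs

An inconclusive area makes the size polynomial in the horizon. No mixing assumption is needed.

**Theorem 1.** *Consider an HMM of width $d$ with least positive transition probability $p$. Let $0<\lambda_s<\lambda_u$ and $\gamma=1-\lambda_s/\lambda_u$. Then*
$$\mathrm{size}(h)\le 2+|S|\Big(2+h+\frac{4h^2\ln(1/p)}{\gamma}\Big)^{d-1}.$$
*For fixed $d$ and rational input, a correct monitor within this bound can be constructed in time polynomial in $h$, $1/\gamma$ and the input size.*

The monitor stores the logarithms of $d-1$ probability ratios. Each ranges over an interval of length $O(h)$. Each is stored with precision $\Theta(1/h)$, so that $h$ rounding errors remain harmless. Range and precision thus each contribute a factor $h^{d-1}$. The rest of the paper determines how much of the second factor is necessary.

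## 4 Smallest Monitors for Dice

We first state the characterization and then give the steps of its proof.

### 4.1 Relating Monitor Size to Lattices

In the introductory example, we moved both score increments onto the lattice $\frac{\ln2}{12}\mathbb Z$. A sparser lattice yields fewer states, and a closer fit yields a longer horizon.

**Definition 4 (Approximation density).** For $\delta>0$, let
$$D(\delta)=\inf\Big\{\frac1{\det\Lambda}\ \Big|\ \Lambda\subset\mathbb R^m\text{ is a lattice with }\operatorname{dist}(v_a,\Lambda)\le\delta\text{ for all }a\in\Sigma\Big\}.$$

**Theorem 2.** *For every balanced dice model and all thresholds $0<\lambda_s<\lambda_u<1$, there is a constant $C$ such that for all sufficiently large $h$,*
$$\frac1C\,h^m\,D\Big(\frac Ch\Big)\ \le\ \mathrm{size}(h)\ \le\ C\,h^m\,D\Big(\frac1{Ch}\Big).$$

The thresholds affect only the constants. For instance, widening the inconclusive area from $[0.49,0.51]$ to $[0.01,0.99]$ does not change the growth exponent.

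*Outline of the proof.* The upper bound is Lem. 1. For the lower bound, Lem. 2 shows that every correct monitor knows the score up to a constant. Lem. 3 shows that this is expensive if short integer combinations of the $v_a$ nearly cancel. Lem. 4 provides such combinations together with a lattice of matching density.

### 4.2 The Tracking Problem

A monitor that adds up lattice approximations of the $v_a$ consists of $m$ integer counters.

**Lemma 1.** *Under the assumptions of Thm. 2, there is a $C$ such that, for all large $h$, some monitor of this form is correct and has at most $Ch^mD(1/(Ch))$ states.*

For the converse, we eliminate risks and thresholds. The next definition makes sense for any real matrix $V$.

**Definition 5 (Tracker).** A DFA over $\Sigma$ is a *$(T,K)$-tracker* for $V$ if any two words $w,w'$ of length at most $T$ that reach the same state satisfy $|\mathrm{sc}(w)-\mathrm{sc}(w')|\le K$.

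**Lemma 2.** *Under the assumptions of Thm. 2, there are $c,K>0$ such that, for all large $h$, every correct monitor, started in its state after $\#$, is a $(\lfloor ch\rfloor,K)$-tracker.*

### 4.3 Counting the States of a Tracker

In the introductory example, twelve beeps and seven silences change the score by only about $0.014$. If the horizon allows enough repetitions of this pattern, a tracker cannot ignore that change. The next lemma says that it then needs states at this fine resolution over a range of length $\Omega(T)$. The integer combinations may have negative coefficients, so they need not correspond to words.

**Lemma 3.** *Let $V\in\mathbb R^{m\times k}$ have rank $m$, and let $K>0$ and $0<\kappa\le1$. There are $\eta,c,T_0>0$ such that the following holds for all $T\ge T_0$. Let $x_1,\dots,x_m\in\mathbb Z^k$, put $f_j=Vx_j$ and $F=(f_1,\dots,f_m)$, and assume that for all $j$,*
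$$0<|f_j|\le\frac1\kappa,\qquad |\det F|\ge\kappa\prod_{i=1}^m|f_i|,\qquad |x_j|_1\le\eta\,T\,|f_j|.$$
*Then every $(T,K)$-tracker for $V$ has at least $c\,T^m/|\det F|$ states.*

### 4.4 From Cancellations to a Lattice

It remains to show that the obstruction in Lem. 3 matches the construction in Lem. 1. We obtain both from one reduced basis of $\mathbb Z^k$. Of its $k$ vectors, $m$ serve as the $x_j$. We then perturb $V$ so that it vanishes on the other $k-m$, which turns the set of integer combinations of its columns into a lattice.

**Lemma 4.** *Let $V\in\mathbb R^{m\times k}$ have rank $m<k$. There is a $C_0\ge1$ such that for every $t\ge1$ there are $x_1,\dots,x_m\in\mathbb Z^k$ and a lattice $\Lambda\subset\mathbb R^m$ with the following properties, where $f_j=Vx_j$ and $F=(f_1,\dots,f_m)$:*

- *(a) $0<|f_j|\le C_0$ for all $j$, and $|\det F|\ge C_0^{-1}\prod_j|f_j|$;*
- *(b) $|x_j|_1\le C_0\,t\,|f_j|$ for all $j$;*
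- *(c) every $v_a$ is within $C_0/t$ of $\Lambda$, and $\det\Lambda\ge|\det F|/C_0$.*

*Proof of Thm. 2.* Lem. 1 gives the upper bound. For the lower bound, take $T=\lfloor ch\rfloor$ and $K$ from Lem. 2, and $\eta$ from Lem. 3 with $\kappa=1/C_0$. Apply Lem. 4 with $t=\eta T/C_0$. By (a) and (b), Lem. 3 applies. Together with (c), it gives
$$\mathrm{size}(h)\ \ge\ \frac{cT^m}{|\det F|}\ \ge\ \frac{cT^m}{C_0\det\Lambda}\ \ge\ \frac{c}{C_0}\,T^m\,D(C_0/t).\tag{2}$$
Both $T$ and $t$ are $\Theta(h)$, and $D$ is nonincreasing. ∎

## 5 Growth Rates

*Typical dice.* We first quantify what the inconclusive area saves.

**Theorem 3.** *Fix $k>m\ge1$. For Lebesgue-almost every balanced dice model with $m+1$ dice and $k$ faces, and for all thresholds in $(0,1)$,*
$$\mathrm{size}(h)=\begin{cases}h^{\,2m-m^2/k+o(1)}&\text{if }\lambda_s<\lambda_u,\\ h^{\,k+o(1)}&\text{if }\lambda_s=\lambda_u.\end{cases}$$

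The saving is thus a factor $h^{(k-m)^2/k+o(1)}$. For two typical six-sided dice, the exponent drops from $6$ to $11/6$.

*Two coins.* For $m=1$ and $k=2$, we can treat every balanced model. The *irrationality exponent* $\mu\in[2,\infty]$ of an irrational $\theta$ is the supremum of all $\nu$ such that $|\theta-M/N|<N^{-\nu}$ for infinitely many fractions $M/N$.

**Theorem 4.** *Consider a dice model with two distinct coins and thresholds $0<\lambda_s<\lambda_u<1$. Let $\theta=-v_1/v_2$. If $\theta$ is rational, then $\mathrm{size}(h)=\Theta(h)$. Otherwise, with $\mu$ the irrationality exponent of $\theta$ and $1/\infty=0$,*
$$\liminf_{h\to\infty}\frac{\ln\mathrm{size}(h)}{\ln h}=1+\frac1\mu,\qquad \limsup_{h\to\infty}\frac{\ln\mathrm{size}(h)}{\ln h}=2-\frac1\mu .$$

For irrational $\theta$, a single growth exponent therefore exists exactly when $\mu=2$, and it then equals $3/2$.

A recent preprint [4, Thm. 11.1] states that $\mu(\ln a/\ln b)\le3$ for multiplicatively independent positive rationals $a,b$. Given that result, coins with rational probabilities and irrational $\theta$ need between $h^{4/3-o(1)}$ and $h^{5/3+o(1)}$ states. None of our theorems depends on it.

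*The worst case.* Letting $k$ grow in Thm. 3 shows that the exponent $2(d-1)$ in Thm. 1 cannot be lowered. This remains true for explicit models with rational probabilities. For these, we prove the bound for infinitely many horizons rather than for all large ones.

**Theorem 5.** *For all $d\ge2$ and $\varepsilon>0$, there is an HMM of width $d$ with rational probabilities such that, for all thresholds $0<\lambda_s<\lambda_u<1$, we have $\mathrm{size}(h)\ge h^{2(d-1)-\varepsilon}$ for infinitely many $h$.*

## 6 Related Work

We discuss work on monitoring, on memory lower bounds, and on rational approximation.

*Finite-state monitors for HMMs.* The notion of correctness is due to [15], which studies verification and learning but does not determine minimal sizes. Chatterjee, Lurie et al. [3] ask when a finite automaton can approximate the belief at all times. They give sufficient conditions and show that it is impossible in general. Feng and Meng [5] round the filter of HMMs with positive transition matrices and obtain size bounds that are independent of the horizon. Thm. 1 uses the same kind of rounding without contraction. Our lower bounds concern filters that do not forget, and they measure the resulting cost. Classical finite-memory hypothesis testing [7] also considers pairs of coins, but it minimizes a limiting error probability instead of requiring correctness on each trace.

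*Streaming lower bounds.* The closest quantitative results that we know concern approximating a product of $T$ probabilities. Rounding logarithms [2] uses about $2\log_2T$ bits, plus terms for the input and output precision. Lohrey et al. [10] prove a lower bound with leading term $\log_2T$. Lem. 3 shows that the coefficient $2$ cannot be lowered for DFAs that must answer at every length up to $T$; see the remark in App. C.

Labelling a state with the range of values that are consistent with it is an established technique for deterministic approximate counting [1,16]. Our cones build on this idea, adding a length penalty and an averaging argument. Thm. 2 also resembles reductions from streaming algorithms with deletions to linear sketches [6,9]. Those reductions use very long streams, whereas we lose only a constant factor in the horizon.

*Automaticity and Diophantine approximation.* Automaticity [13] measures the smallest DFA that agrees with a language up to a given length, and $\mathrm{size}(h)$ is a variant with don't-care words. Diophantine arguments have been used for the automaticity of sequences [14]. The quantity $D$ is a form of Schmidt's problem of approximating a real subspace by rational subspaces of small height [12]. The typical exponent in that problem is known; see [11,12]. Our contribution is that this quantity governs the size of arbitrary correct monitors.

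## 7 Conclusion and Future Work

With thresholds $0<\lambda_s<\lambda_u$, the worst-case growth exponent of correct monitors for HMMs of width $d$ is $2(d-1)$. For balanced dice, integer counters are optimal up to constant factors in size and horizon, and their size depends on arithmetic properties of the probabilities. Three questions remain open here: (1) Which exponents occur when the hidden mode can change? (2) What is the size when the inconclusive area shrinks with $h$? (3) Can a query-based learner match the size of the lattice monitors?

## A Proof for Sec. 3

**Proof of Thm. 1.** For a trace $\tau$, let $\alpha_\tau(s)$ be the total probability of the paths with trace $\tau$ that end in $s$. Let $P_z$ be $P$ with all columns outside $\mathrm{obs}^{-1}(z)$ set to zero. Then
$$\alpha_{\tau z}=\alpha_\tau P_z,\qquad R(\tau)=\frac{\langle\alpha_\tau,r\rangle}{\langle\alpha_\tau,\mathbf 1\rangle}.$$
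The positive entries of $\alpha_\tau$ lie in $[p^{|\tau|},1]$.

*Construction.* Put $\rho=1+\gamma/(2h)$. The monitor has a start state, a rejecting sink, and vector states $\beta$. On the first observation $\mathrm{obs}(\iota)$, it moves to the unit vector at $\iota$. From $\beta$, on input $z$, it computes $\beta P_z$, divides by the largest entry, and rounds each positive entry down to a power of $1/\rho$. It moves to the sink if the first observation is wrong, if $\beta P_z=0$, or if a positive rounded entry is below $(p/\rho)^h$.

*Invariant.* For every trace $\tau$ of length $n\le h$, the state reached is a vector $\beta_\tau$ with
$$c_\tau\,\rho^{-n}\alpha_\tau\le\beta_\tau\le c_\tau\,\alpha_\tau$$
entrywise, for some $c_\tau>0$. Indeed, multiplication by $P_z$ and rescaling preserve such inequalities, and rounding loses at most one factor $\rho$. The largest entry of the rounded vector is $1$, so $c_\tau\ge1$. Its positive entries are therefore at least $(p/\rho)^h$, and the sink is not entered.

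*Correctness.* Put $\lambda=(\lambda_s+\lambda_u)/2$, and accept $\beta$ iff $\langle\beta,r\rangle/\langle\beta,\mathbf 1\rangle>\lambda$. For $\beta_\tau$, this quotient lies between $\rho^{-h}R(\tau)$ and $\rho^hR(\tau)$. Bernoulli's inequality gives $\rho^{-h}\ge1-\gamma/2=\lambda/\lambda_u$. For an unsafe trace, the quotient thus exceeds $\lambda$. For a safe trace, it is below $\lambda_s\lambda_u/\lambda\le\lambda$.

*Size.* Every positive entry is $\rho^{-e}$ for an integer $e$ with
$$0\le e\le h+\frac{h\ln(1/p)}{\ln\rho}\le h+\frac{4h^2\ln(1/p)}\gamma .$$
A vector state is specified by a position with entry $1$ and by the at most $d-1$ other entries with the same observation. This gives the bound. For rational input, each transition and each acceptance test uses rational numbers of polynomial bit length. ∎

## B Proofs for Sec. 4

Throughout, $K_0=\sum_a|v_a|$, and $V^+$ is a fixed right inverse of $V$. Rounding down the entries of a vector gives the following fact:

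$(\ast)$ For every $x\in\mathbb R^k_{\ge0}$, there is a word $u$ with $|u|\le|x|_1$ and $|\mathrm{sc}(u)-Vx|\le K_0$.

**Proof of Lem. 1.** Let $\delta=\ln(\lambda_u/\lambda_s)/(2h)$. Let $\Lambda$ be a lattice with points $\tilde v_a$ satisfying $|\tilde v_a-v_a|\le\delta$. Some $m$ of the $v_a$ are linearly independent, and for large $h$ so are the corresponding $\tilde v_a$. These have bounded length, so the Voronoi cell of $\Lambda$ has bounded radius. Its volume is $\det\Lambda$. Hence $D(\delta)>0$, and a ball of radius $O(h)$ contains $O(h^m/\det\Lambda)$ points of $\Lambda$. Choose $\Lambda$ with $1/\det\Lambda\le2D(\delta)$.

The monitor has a start state, a sink, and the points $y\in\Lambda$ with $|y|\le h\max_a|\tilde v_a|$. On $\#$, it moves from the start state to $0$. On $a$, it moves from $y$ to $y+\tilde v_a$ if that point is a state. All other transitions lead to the sink. It accepts $y$ iff $\psi(y)>\sqrt{\lambda_s\lambda_u}$.

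After a trace $\#w$ of length at most $h$, its state $y$ satisfies $|y-\mathrm{sc}(w)|\le h\delta$. By (1), $\psi(y)$ and $R(\#w)$ differ by a factor of at most $e^{h\delta}=\sqrt{\lambda_u/\lambda_s}$. The monitor is therefore correct. ∎

**Proof of Lem. 2.** By balance, each signed unit vector of $\mathbb R^m$ is a nonnegative combination of the $v_a$. With $(\ast)$, every $y\in\mathbb R^m$ is thus within $K_0$ of the score of a word of length at most $C|y|$. Choose $B>0$ with
$$\frac1{1+me^{-B}}>\lambda_u\qquad\text{and}\qquad\frac1{1+e^B}<\lambda_s .$$

Let $T=\lfloor ch\rfloor$. Suppose that $w,w'$ have length at most $T$, reach the same state, and satisfy $\mathrm{sc}_j(w)-\mathrm{sc}_j(w')\ge2B+2K_0$ for some $j$. Choose $u$ with $|u|\le C(T+1)$ such that $\mathrm{sc}(w'u)$ is within $K_0$ of $-(B+K_0)\mathbf 1$.

All coordinates of $\mathrm{sc}(w'u)$ lie in $[-B-2K_0,-B]$, so $\#w'u$ is unsafe. Moreover, $\mathrm{sc}_j(wu)\ge B$, so $\#wu$ is safe. For small $c$ and large $h$, both traces have length at most $h$. They reach the same state, which contradicts correctness. Thus $K=2\sqrt m\,(B+K_0)$ suffices. ∎

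**Proof of Lem. 3.** In this proof, constants depend only on $V$, $K$ and $\kappa$.

Let $\ell_1,\dots,\ell_m$ be the coordinate functionals of the basis $f_1/|f_1|,\dots,f_m/|f_m|$. These unit vectors have determinant at least $\kappa$ in absolute value. Cramer's rule and Hadamard's inequality give
$$|\ell_j(y)|\le|y|/\kappa .$$
Put $A=(K+K_0)/\kappa$ and $\varepsilon=4A/T$.

Let $x^\circ=\frac T{8k}\mathbf 1$, and let $\Omega$ be the ball around $Vx^\circ$ with radius $T/(8k\|V^+\|)$. For $y\in\Omega$, the vector $x^\circ+V^+(y-Vx^\circ)$ has all entries in $[0,T/(4k)]$. By $(\ast)$, every $y\in\Omega$ is within $K_0$ of the score of a word of length at most $T/4$.

*Step 1: One cone per state.* Fix a $(T,K)$-tracker. Let $W_q$ be the set of words of length at most $T$ that reach $q$. We only consider states with $W_q\ne\emptyset$. Let $n(q)$ be the least length of a word in $W_q$. Define
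$$\alpha_j(q)=\min_{w\in W_q}\big(\ell_j(\mathrm{sc}(w))+\varepsilon|w|\big),\qquad \beta_j(q)=\max_{w\in W_q}\big(\ell_j(\mathrm{sc}(w))-\varepsilon|w|\big),$$
$$g_q(y)=\sum_{j=1}^m\max\{\alpha_j(q)-\ell_j(y),\ \ell_j(y)-\beta_j(q)\},\qquad g(y)=\min_qg_q(y).$$
With $c_j(q)=(\alpha_j(q)+\beta_j(q))/2$, we can also write
$$g_q(y)=\sum_{j=1}^m\Big(|\ell_j(y)-c_j(q)|+\frac{\alpha_j(q)-\beta_j(q)}2\Big).\tag{3}$$

The tracker property gives $\alpha_j(q)-\beta_j(q)\ge2\varepsilon n(q)-K/\kappa$. Hence
$$g_q(y)\ge m\,\big(\varepsilon n(q)-K/\kappa\big)\qquad\text{for all }y.\tag{4}$$
For $y\in\Omega$, take a word of length at most $T/4$ with score within $K_0$ of $y$. Evaluating the cone of its state gives
$$g(y)\le m\,(K_0/\kappa+A).\tag{5}$$
In particular, $|g|\le2mA$ on $\Omega$.

*Step 2: A letter barely increases $g$.* Let $y\in\Omega$, and let $q$ attain $g(y)$. By (4) and (5), $\varepsilon n(q)\le2A$, that is, $n(q)\le T/2$.

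Let $w$ attain $\alpha_j(q)$ or $\beta_j(q)$. Comparing $w$ with a shortest word in $W_q$ gives $\varepsilon|w|\le\varepsilon n(q)+K/\kappa$, so $|w|\le3T/4$. Let $q'$ be the $a$-successor of $q$. For $T\ge4$, we have $wa\in W_{q'}$. Therefore
$$\alpha_j(q')\le\alpha_j(q)+\ell_j(v_a)+\varepsilon,\qquad\beta_j(q')\ge\beta_j(q)+\ell_j(v_a)-\varepsilon .$$
It follows that
$$g(y+v_a)\le g_{q'}(y+v_a)\le g(y)+m\varepsilon\qquad\text{for all }y\in\Omega,\ a\in\Sigma.\tag{6}$$

*Step 3: On average, $g$ is almost invariant.* Let $G$ equal $g$ on $\Omega$ and $0$ elsewhere. Consider the difference $G(y+v_a)-G(y)$.

- If both $y$ and $y+v_a$ lie in $\Omega$, it is at most $m\varepsilon=O(1/T)$ by (6).
- If exactly one lies in $\Omega$, it is at most $2mA$. These $y$ have volume $O(T^{m-1})$.
- Otherwise, it is zero.

Its positive part thus has integral $O(T^{m-1})$. Its total integral is zero, so the same bound holds for its negative part. Hence there is a constant $C_1$ with
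$$\|G(\cdot+v_a)-G\|_{L^1}\le C_1T^{m-1}.$$
The $L^1$-norm is translation invariant, so this also holds for $-v_a$. By the triangle inequality,
$$\|G(\cdot+Vx)-G\|_{L^1}\le C_1\,|x|_1\,T^{m-1}\qquad\text{for all }x\in\mathbb Z^k.\tag{7}$$

*Step 4: Most points are near the apex of a cone.* Let $\Omega'$ be the ball with the same centre as $\Omega$ and half the radius. Since $|f_j|\le1/\kappa$, we have $\Omega'\pm f_j\subseteq\Omega$ for large $T$. Let
$$E_j=\big\{y\in\Omega'\ \big|\ \min\{g(y+f_j),g(y-f_j)\}\le g(y)-|f_j|\big\}.$$
By (7) and Markov's inequality,
$$\operatorname{vol}E_j\le\frac{2C_1|x_j|_1T^{m-1}}{|f_j|}\le2C_1\eta\,T^m .$$
The volume of $\Omega'$ is a constant times $T^m$. We fix $\eta$ so small that the $E_j$ together cover at most half of it.

Let $y\in\Omega'$, and let $q$ attain $g(y)$. Suppose that $|\ell_j(y)-c_j(q)|\ge|f_j|$. Adding one of $\pm f_j$ to $y$ then lowers the $j$th summand in (3) by $|f_j|$ and leaves the other summands unchanged. So $y\in E_j$.

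Thus $\Omega'\setminus\bigcup_jE_j$ is covered by the sets
$$\{y\mid |\ell_j(y)-c_j(q)|<|f_j|\text{ for all }j\},$$
one for each state $q$. Each has volume $2^m|\det F|$. The number of states is therefore at least $\operatorname{vol}\Omega'/(2^{m+1}|\det F|)$. ∎

**Proof of Lem. 4.** Fix $U\in\mathbb R^{(k-m)\times k}$ such that $x\mapsto(Vx,Ux)$ is invertible. Consider the lattice
$$\Gamma_t=\{(Vx,\,Ux/t)\mid x\in\mathbb Z^k\},\qquad\det\Gamma_t=\Theta(t^{-(k-m)}).$$
Since $t\ge1$, we have
$$|x|_1\le Ct\,|(Vx,Ux/t)|\qquad\text{for all }x\in\mathbb R^k.\tag{8}$$
Every lattice $\Gamma\subset\mathbb R^k$ has a basis $b_1,\dots,b_k$ with $\prod_i|b_i|\le2^{k(k-1)/4}\det\Gamma$; see [8]. Take such a basis of $\Gamma_t$, and write $b_i=(f_i,u_i)=(Vx_i,Ux_i/t)$. Then $x_1,\dots,x_k$ is a basis of $\mathbb Z^k$.

*The $b_i$ are bounded.* The images of the standard unit vectors have bounded length and span $\mathbb R^k$. For each $i$, one of these images, say $y$, has a nonzero integer coefficient at $b_i$. By Cramer's rule and Hadamard's inequality, this coefficient is at most $C|y|/|b_i|$ in absolute value. Hence $|b_i|\le C$.

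*Splitting the basis.* The matrix with columns $b_i/|b_i|$ has determinant at least $c$ in absolute value. All its minors have absolute value at most $1$. In its Laplace expansion along the first $m$ rows, some term therefore has both factors bounded away from zero. Reorder the basis so that this term uses the first $m$ columns, and write
$$(b_1,\dots,b_k)=\begin{pmatrix}F&F'\\H&H'\end{pmatrix},\qquad F\in\mathbb R^{m\times m}.$$
Then
$$|\det F|\ge c\prod_{j\le m}|b_j|,\qquad|\det H'|\ge c\prod_{i>m}|b_i|.\tag{9}$$
We have $|\det F|\le\prod_{j\le m}|f_j|$ and $|f_j|\le|b_j|$. So (9) implies $|f_j|\ge c|b_j|$ for $j\le m$. This proves (a), and with (8) it proves (b).

*The lattice.* The product $F'H'^{-1}$ does not change if corresponding columns of $F'$ and $H'$ are both divided by $|b_i|$. After this division, all entries are bounded, and by (9) the determinant of the rescaled $H'$ is bounded away from zero. Thus $\|F'H'^{-1}\|\le C$. Define
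$$\tilde V=V-F'H'^{-1}U/t,\qquad\Lambda=\tilde V\mathbb Z^k.$$
Each column of $\tilde V$ lies in $\Lambda$ and is within $C/t$ of the corresponding $v_a$.

For $i>m$, we have $\tilde Vx_i=f_i-F'H'^{-1}u_i=0$. So $\Lambda$ is generated by the $m$ columns of $F-F'H'^{-1}H$. By the Schur complement formula,
$$|\det(F-F'H'^{-1}H)|=\frac{\det\Gamma_t}{|\det H'|}\ge c\prod_{j\le m}|b_j|\ge c\,|\det F|>0 .$$
Hence $\Lambda$ is a lattice, and (c) holds. ∎

## C Proofs for Sec. 5

**Proof of Thm. 3.** Put $\sigma=(k-m)/m$. Call $V$ *typical* if for every $\varepsilon>0$ there is a $c>0$ such that
$$|Vx|\ge c\,|x|^{-\sigma-\varepsilon}\qquad\text{for all }x\in\mathbb Z^k\setminus\{0\}.$$

*Almost every matrix is typical.* Within a bounded set of matrices, those with $|Vx|\le|x|^{-\sigma-\varepsilon}$ have measure $O(|x|^{-m(1+\sigma+\varepsilon)})=O(|x|^{-k-m\varepsilon})$. This is summable over $x$. Moreover, each condition $Vx=0$ defines a null set. The Borel–Cantelli lemma proves the claim.

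*Almost every dice model is typical.* Since $k\ge m+1$, the vectors $p_0,\dots,p_m$ are linearly independent almost everywhere. At such points, the map $(p_0,\dots,p_m)\mapsto V$ is a submersion. To see this, prescribe a derivative $\dot V$, put $\dot V_{0a}=0$, and set
$$\dot p_i(a)=p_i(a)\,(\xi_a+\dot V_{ia}).$$
This induces $\dot V$ for every $\xi\in\mathbb R^k$. By linear independence, we can choose $\xi$ so that $\sum_a\dot p_i(a)=0$ for all $i$. Preimages of null sets under submersions are null, which proves the claim.

*The reduced basis.* Fix a balanced model with typical $V$, and use the notation from the proof of Lem. 4. By (8), every nonzero $b=(Vx,Ux/t)\in\Gamma_t$ satisfies
$$|b|\ge|Vx|\ge c\,(t|b|)^{-\sigma-\varepsilon}.$$
As $\sigma/(1+\sigma)=(k-m)/k$, this gives $|b|\ge t^{-(k-m)/k-o(1)}$. The product of the $k$ basis lengths is $\Theta(t^{-(k-m)})$. Hence
$$|b_i|=t^{-(k-m)/k+o(1)}\qquad\text{for all }i.\tag{10}$$

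*The case $\lambda_s<\lambda_u$.* By (9), (10) and Hadamard's inequality, $|\det F|=t^{-m(k-m)/k+o(1)}$. The first inequality in (2) gives
$$\mathrm{size}(h)\ge h^{m+m(k-m)/k-o(1)}.$$
Lem. 4(c) gives $D(C_0/t)\le t^{m(k-m)/k+o(1)}$, so Lem. 1 yields the matching upper bound. Finally, $m+m(k-m)/k=2m-m^2/k$.

*The case $\lambda_s=\lambda_u=\lambda$.* Storing the $k$ letter counts takes $O(h^k)$ states. For the lower bound, fix $0<\zeta<1$, and put $n=\lfloor h^{1-\zeta}\rfloor$ and $t=h^{(1-\zeta/2)k/m}$.

Let $w,w'$ have length at most $n$ and different letter counts. We construct a suffix that separates them; all estimates are uniform in $w,w'$. By typicality, and after swapping the words if necessary, some coordinate $j$ satisfies
$$\Delta:=\mathrm{sc}_j(w)-\mathrm{sc}_j(w')\ge h^{-(1-\zeta)\sigma-o(1)}.$$
By (10),
$$\sum_i|b_i|=h^{-(1-\zeta/2)\sigma+o(1)}=o(\min\{1,\Delta\}),\qquad t\sum_i|b_i|=h^{1-\zeta/2+o(1)}=o(h).$$

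Let $s=\ln(1/\lambda-1)$. Choose $y\in\mathbb R^m$ with $|y|=O(n)$ such that the $j$th coordinates of $\mathrm{sc}(w)+y$ and $\mathrm{sc}(w')+y$ are $s+\Delta/2$ and $s-\Delta/2$, and all their other coordinates are at most $-n$.

By balance, $-V\mathbf 1$ is a nonnegative combination of the columns of $V$. So there is a strictly positive $z\in\ker V$ with $|z|_1=1$. Put $x^*=V^+y+\frac h2z$. Expand $(Vx^*,Ux^*/t)$ in the basis $b_1,\dots,b_k$ and round the coefficients to integers. With (8), this gives an $x\in\mathbb Z^k$ such that
$$|Vx-y|=o(\min\{1,\Delta\}),\qquad|x-x^*|_1=o(h).$$
For large $h$, the vector $x$ is nonnegative and $|x|_1=h/2+o(h)$. Let $u$ be a word with letter counts $x$. Then
$$\sum_ie^{\mathrm{sc}_i(wu)}>e^s,\qquad\sum_ie^{\mathrm{sc}_i(w'u)}\le e^{s-\Delta/4}+me^{1-n}<e^s .$$
The last step holds because $\Delta$ is at least a fixed negative power of $h$, while $e^{-n}$ decays faster than every such power.

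By (1), $\#wu$ is safe and $\#w'u$ is unsafe. Both have length at most $h$, so $\#w$ and $\#w'$ reach different states. There are at least $n^k/k!$ vectors of letter counts, and $\zeta$ was arbitrary. ∎

**Proof of Thm. 4.** The numbers $v_1,v_2$ are nonzero and have opposite signs. Let $N(\delta)$ be the least $N\ge1$ such that $|\theta-M/N|\le\delta$ for some integer $M$.

Such a fraction yields the lattice $(v_2/N)\mathbb Z$, which contains $v_2$ and is within $|v_2|\delta$ of $v_1$. Conversely, suppose that $|v_1+Ms|\le\delta$ and $|v_2-Ns|\le\delta$ for integers $M,N$ and $\delta\le|v_2|/2$. Then $N\ne0$, $|\theta-M/N|\le C\delta$, and $1/|s|\ge c|N|$. For small $\delta$, we thus have
$$c\,N(C\delta)\le D(\delta)\le C\,N(c\delta).$$
If $\theta$ is rational, then $N(\delta)$ is bounded, and Thm. 2 gives $\Theta(h)$.

Let $\theta$ be irrational. By Thm. 2 and the monotonicity of $N(\delta)$, it suffices to show that
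$$e(\delta)=\frac{\ln N(\delta)}{\ln(1/\delta)}$$
has lower limit $1/\mu$ and upper limit $1-1/\mu$ as $\delta\to0$. Let $M_n/N_n$ be the convergents of $\theta$, and let $\delta_n=|\theta-M_n/N_n|$. We use the standard facts
$$\frac1{2N_nN_{n+1}}<\delta_n<\frac1{N_nN_{n+1}},\qquad\mu=1+\limsup_n\frac{\ln N_{n+1}}{\ln N_n}.$$

*Lower limit.* The definition of $\mu$ gives $\liminf e(\delta)\ge1/\mu$. Equality follows from $N(\delta_n)\le N_n$.

*Upper limit.* If $\delta_{n+1}\le\delta<\delta_n$, then $N(\delta)\le N_{n+1}$ and $1/\delta>N_nN_{n+1}$. Conversely, a fraction $M/N$ within $\delta_n/2$ of $\theta$ differs from $M_n/N_n$. Hence $1/(NN_n)\le3\delta_n/2$, which gives $N(\delta_n/2)\ge\frac23N_{n+1}$. Together,
$$\limsup_{\delta\to0}e(\delta)=\limsup_n\frac{\ln N_{n+1}}{\ln N_n+\ln N_{n+1}}=1-\frac1\mu .\qquad∎$$

**Proof of Thm. 5.** Put $m=d-1$. Choose $n\ge2$ with $m/n<\varepsilon$, and let $\pi_1,\dots,\pi_n$ be distinct primes. We use a dice model with faces $(j,i,\pm)$ for $1\le j\le m$ and $1\le i\le n$. Let
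$$p_0(j,i,+)=\frac1{mn(1+\pi_i)},\qquad p_0(j,i,-)=\frac{\pi_i}{mn(1+\pi_i)}.$$
Die $j$ arises from die $0$ by swapping the probabilities of $(j,i,+)$ and $(j,i,-)$ for all $i$. Then $v_{(j,i,\pm)}=\pm(\ln\pi_i)\,e_j$, where $e_j$ is the $j$th unit vector. The model is therefore balanced.

Let $N$ be large. The $(N+1)^n$ sums $\sum_iz_i\ln\pi_i$ with integers $0\le z_i\le N$ are distinct and lie in an interval of length $O(N)$. By the pigeonhole principle, some $z\in\mathbb Z^n$ with $|z|_1\le nN$ satisfies
$$0<\varphi:=\sum_iz_i\ln\pi_i\le CN^{1-n}.$$
Let $x_j$ have the entries $z_i$ on the faces $(j,i,+)$ and zeros elsewhere. Then $f_j=\varphi e_j$.

Choose $h=\lceil C'N/\varphi\rceil$, with a constant $C'$ so large that $T=\lfloor ch\rfloor$ from Lem. 2 satisfies $nN\le\eta T\varphi$. Lem. 3 with $\kappa=1$ gives
$$\mathrm{size}(h)\ge c\,h^m\varphi^{-m}.$$
Since $N\le C\varphi^{-1/(n-1)}$, we have $h\le C\varphi^{-n/(n-1)}$, that is, $1/\varphi\ge c\,h^{1-1/n}$. Hence $\mathrm{size}(h)\ge c\,h^{2m-m/n}$. These horizons tend to infinity with $N$, and $m/n<\varepsilon$. ∎

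*Remark (products of probabilities).* Lem. 3 does not require balance. Consider a DFA that reads numbers from $\{1/\pi_1,\dots,1/\pi_n\}$. Suppose that, on all inputs of length at most $T$, its state determines their product within a fixed factor. It is then a $(T,K)$-tracker for $V=(-\ln\pi_1,\dots,-\ln\pi_n)$ and some constant $K$. The argument above with $m=1$ shows that it needs at least $c\,T^{2-1/n}$ states for infinitely many $T$.
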